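# Multivariate piecewise linear functions: Ideal relaxations in polylogarithmic time under nondegenerate curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $n$, logarithmic mixed-integer programming (MIP) formulations model a piecewise linear function on a grid with $d$ segments per axis using $O(\log d)$ integer variables. However, they keep a continuous variable for each of the $(d+1)^n$ breakpoints. We show when almost all of these can be ignored. Fix a $C^2$ function such that no principal minor of its Hessian vanishes on the domain. Sample it, with errors of the order of the interpolation error, on a uniform and periodically triangulated grid, with $d$ a power of two. Then any linear objective can be optimized exactly over the relaxation of the ideal zig-zag formulation by reading $O(\log^{n+1}d)$ breakpoint values. A polylogarithmic bound also holds for the Gray code formulation. For $C^3$ functions that are bivariate, convex, or concave, the hypothesis is necessary: without it, $\Omega(d^{1/3})$ values must be read. For exactly sampled polynomials, we show that minors of order one may vanish. For a generic bivariate polynomial we obtain a dichotomy: optimization takes time polynomial in $\log d$ if the Gaussian curvature has no zero on the domain, and is NP-hard otherwise.

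## 1. Introduction

Consider a smooth function $f:[0,1]^n\to\mathbb R$ that appears in the objective or the constraints of an optimization problem. A standard way to pass such a problem to a MIP solver is to cut each axis into $d$ equal segments, triangulate the grid, and replace $f$ with its piecewise linear interpolant (Geißler et al. 2012). The error is $O(d^{-2})$, and the price is $(d+1)^n$ breakpoints.

Many formulations are available for the interpolant (Vielma et al. 2010). On fine grids, the *logarithmic* formulations of Vielma and Nemhauser (2011) and Vielma (2018) are among the most effective. They are *ideal*, meaning that the vertices of their linear programming (LP) relaxations satisfy the integrality conditions, and they need only $O(\log d)$ integer variables and general constraints. Huchette and Vielma (2017) introduced the *zig-zag* formulations, which have the same size and strength and, in their general integer form, branch better. Later work treats piecewise linear relaxations (Lyu et al. 2023) and general simplicial partitions (Dobrovoczki and Kis 2025). All of these formulations carry at least one continuous variable per breakpoint. Their relaxations are therefore exponentially large in the number of digits of accuracy.

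Beach et al. (2022) point out this difficulty and mention column generation as a possible remedy. For $f(x)=x^2$, they instead give up idealness to obtain a formulation of total size $O(\log d)$. Other ways around it also rely on special structure. Coppersmith et al. (2003) convexify the product of two binary expansions. Ene and Nguyen (2016) show that a binary expansion turns a function with diminishing returns into a submodular set function, whose lower hull is then given by Lovász (1983). He and Tawarmalani (2022) obtain ideal formulations for certain composite functions, with a number of continuous variables linear in $d$.

In this paper we keep the ideal relaxation exactly as it is, and ask how much of the function must be read in order to optimize over it. As in Anderson et al. (2020), the formulation is accessed through an oracle and is never written out. The answer depends on curvature. Our results concern a fixed function in fixed dimension, uniform grids with $d$ a power of two, and triangulations of period two.

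1. **For smooth functions: An exponential speed-up.** In Section 3 we assume that no principal minor of $\nabla^2f$ vanishes on the domain. We optimize exactly over the zig-zag relaxation using $O(\log^{n+1}d)$ breakpoint values, and over the Gray code relaxation using $O(\log^{5n+1}d)$ (Theorem 1). The values may contain arbitrary errors of size $O(d^{-2})$. In this model the first bound is within a factor $O(\log d)$ of optimal in the worst case. We know of no earlier polylogarithmic bound for a general class of smooth multivariate functions.

2. **For degenerate functions: A polynomial lower bound.** In the same model, we show that the hypothesis is necessary for $C^3$ functions that are bivariate, convex, or concave. If it fails at a single point, any deterministic algorithm must read $\Omega(d^{1/3})$ values (Theorem 2).

3. **For bivariate polynomials: A dichotomy.** In Section 4 we study exactly sampled polynomials, for which it suffices that the minors of order at least two do not vanish (Theorem 3). Conversely, a generic zero of the Hessian determinant of a bivariate polynomial makes it NP-hard to compute the LP bound at a branch-and-bound node (Theorem 4). This already happens for $x_1^2x_2+x_2^2$.

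Section 5 extends the positive results to models with many functions and side constraints. These are complexity results for LP relaxations. They do not bound the size of branch-and-bound trees, and we report no computational experiments.

## 2. Piecewise linear functions and logarithmic formulations

Fix $n$ and take $d=2^r$ with $r\ge2$. We rescale the domain to $[0,d]^n$, so that the breakpoints are $V=\{0,\dots,d\}^n$. Table 1 collects our notation.

| Notation | Meaning |
|---|---|
| $\langle N\rangle$ | The integers $0,\dots,N-1$ |
| $b_j(i)$ | The binary digit of $i$ with weight $2^j$ |
| $\lVert\cdot\rVert$ | The maximum norm, or the induced matrix norm |
| $\mathbf e^a$ | The $a$-th unit vector |
| $v_I$ | The components of $v$ indexed by $I$ |

*Table 1: Notation.*

The *cells* are the cubes $i+[0,1]^n$ for $i\in\langle d\rangle^n$. A *periodic grid triangulation* splits each cell into simplices spanned by its corners, in a pattern that depends only on the parity $p=i\bmod 2$. The Union Jack and Freudenthal triangulations are examples.

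A cell contains at most $n!$ simplices. We give them distinct *local codes* $u\in\{0,1\}^{\lceil\log_2 n!\rceil}$, in the same way for all cells of the same parity. Let $W_p$ be the set of pairs $(o,u)$ such that, in a cell $i$ of parity $p$, the corner $i+o$ is a vertex of the simplex with local code $u$.

Along each axis we identify the cell using one of two encodings:
$$Z(i)=\big(b_j(i)\big)_{j=0}^{r-1},\qquad K(i)=\big(b_j(i)\oplus b_{j+1}(i)\big)_{j=0}^{r-1},$$
where $\oplus$ is addition modulo 2. These are closed forms for the binary zig-zag encoding and the reflected Gray code in Huchette and Vielma (2017). Given $H\in\{Z,K\}$ and breakpoint values $\phi:V\to\mathbb Q$, define a polytope in the variables $(x,z,y,u)$ by
$$Q=\operatorname{Conv}\Big\{\big(i+o,\ \phi(i+o),\ (H(i_a))_{a=1}^n,\ u\big)\ :\ i\in\langle d\rangle^n,\ (o,u)\in W_{i\bmod2}\Big\}.\tag{1}$$

Each binary value of $(y,u)$ selects a face of $Q$. This face is either empty or the graph of the interpolant of $\phi$ over one simplex. Hence $Q$, with $(y,u)$ integer, is an ideal formulation for the graph. It is the embedding formulation of Vielma (2018) with the convex multipliers projected out.

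For $n=1$ we recover the formulations ZZB and LogE. For $n=2$, the Union Jack formulation of Vielma and Nemhauser (2011) is a special case. The general integer zig-zag formulation ZZI differs from ZZB by a unimodular change of the variables $y$, so linear optimization over the two is the same problem.

**Definition 1.** Take $f\in C^2([0,1]^n)$ and let $F(x)=d^2f(x/d)$.

- The values $\phi$ are an *$\eta$-sample* of $f$ if $|\phi(v)-F(v)|\le\eta$ for all $v\in V$.
- The function $f$ is *nondegenerate* if no principal minor of $\nabla^2f$ vanishes anywhere on $[0,1]^n$.

In the original units, an $\eta$-sample has error at most $\eta/d^2$, which is the order of the interpolation error. The definition thus covers rounded values, and values shifted to make the interpolant an under- or overestimator. We access $\phi$ through an oracle that returns rationals of at most $\beta$ bits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$, $f$, and $\eta$, but not on $d$ or on the objective.

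**Example 1.** Any function with a positive definite or negative definite Hessian on $[0,1]^n$ is nondegenerate. Next, take a monomial $\prod_a x_a^{q_a}$ with real exponents on a box in the open positive orthant, rescaled to $[0,1]^n$. The principal minor indexed by $I$ is a positive multiple of
$$\Big(1-\sum_{a\in I}q_a\Big)\prod_{a\in I}(-q_a).$$
The monomial is therefore nondegenerate unless some exponent is zero or some subset of the exponents sums to one.

## 3. Relaxations for smooth functions

A linear objective on $Q$ puts an arbitrary price on every component of the code. As a function of $x$, this price oscillates at all $r$ scales, so convexity of $f$ does not make the problem convex. We will show that, along each axis, there is a scale below which the prices determine the digits of a minimizer. Above that scale, the digits are determined by the gradient of $f$.

### 3.1. Reduction to a problem on digits

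**Definition 2.** Take $N=2^\rho$ with $\rho\ge1$. A *chain cost* on $\langle N\rangle$ is a function
$$\kappa(i)=\sum_{j=0}^{\rho-1}c_j\big(b_j(i),b_{j+1}(i)\big),\qquad c_j:\{0,1\}^2\to\mathbb Q.$$
It is *additive* if it equals $\sum_j c_jb_j(i)$ up to a constant, for rational numbers $c_j$.

Consider a linear objective with coefficient $\alpha$ on $z$. Its minimum over $Q$ is attained at a point listed in (1). There are $O(1)$ choices for the parity $p$ and for $(o,u)\in W_p$, and we treat each separately. Write the cell as $2i+p$ with $i\in\langle N\rangle^n$ and $N=d/2$. The objective becomes
$$\alpha\,\phi(2i+p+o)+\sum_a\kappa_a(i_a),$$
where each $\kappa_a$ is a chain cost, and is additive if $H=Z$.

If $\alpha=0$, dynamic programming over the digits solves the problem. Otherwise we divide by $|\alpha|$ and arrive at
$$\min_{i\in\langle N\rangle^n}\ \psi(i)+\sum_{a=1}^n\kappa_a(i_a),\tag{2}$$
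with $\psi(i)=\pm\phi(2i+p+o)$. Let $G(x)=\pm F(2x+p+o)$ on $[0,N-1]^n$, and write $g=\nabla G$. The Hessian of $G$ is $\pm4\nabla^2f$, evaluated at the corresponding point of $[0,1]^n$. Hence there is a rational constant $M>0$ such that
$$|\psi(i)-G(i)|\le M,\qquad \lVert g(x)-g(x')\rVert\le M\lVert x-x'\rVert.\tag{3}$$
For any nonzero integer $t$ with $i,\,i+t\mathbf e^a\in\langle N\rangle^n$, it follows that
$$\big|\psi(i+t\mathbf e^a)-\psi(i)-t\,g_a(i)\big|\le \tfrac12Mt^2+2M\le3Mt^2.\tag{4}$$
Taking $t=\pm1$, two values of $\psi$ give an estimate $\tilde g_a(i)$ that is within $3M$ of $g_a(i)$.

We say that $G$ is *$(\mu,\delta)$-expansive on $I$* if
$$\lVert g_I(x)-g_I(x')\rVert\ge\mu\lVert x-x'\rVert$$
whenever $x-x'$ is supported on $I$ and $\lVert x-x'\rVert\le\delta N$.

**Lemma 1.** *Suppose that the principal minor of $\nabla^2f$ indexed by $I$ has no zero on $[0,1]^n$. Then $G$ is $(\mu,\delta)$-expansive on $I$, for constants $\mu,\delta>0$ that depend only on $f$.*

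*Proof.* Let $A$ be the corresponding submatrix of $4\nabla^2f$. By compactness, there is $\mu>0$ with $\lVert Av\rVert\ge2\mu\lVert v\rVert$ at every point. By uniform continuity, there is $\delta>0$ such that $A$ changes by at most $\mu$ in norm between points at distance at most $\delta$. A distance $\delta N$ in the domain of $G$ corresponds to a distance $\delta$ in $[0,1]^n$. Integrating the Hessian along the segment from $x'$ to $x$ gives the result. ∎

### 3.2. Anchors for the zig-zag and Gray encodings

**Definition 3.** Take a cost $\kappa$ on $\langle N\rangle$ and a pair $(i,\pi)\in\langle N\rangle\times\mathbb R$.

- The pair is *stable* if, for all $i'\in\langle N\rangle$,
$$\kappa(i')-\kappa(i)+\pi(i'-i)+3M(i'-i)^2\ge0.$$
- An *anchor* is a triple $(m,\sigma,\theta)$ with $m\in\{0,\dots,\rho\}$, $\sigma\in\langle2^m\rangle$, and $\theta\in\mathbb Q$.
- The pair *matches* this anchor if $i\equiv\sigma\pmod{2^m}$, and either $m=\rho$ or $|\pi-\theta|\le3M2^m$.

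By (4), if $i$ is optimal in (2), then $(i_a,g_a(i))$ is stable for $\kappa_a$ on every axis $a$. An anchor trades one kind of information for another. A large $m$ reveals many digits and says little about the gradient, while a small $m$ does the reverse. The key observation is that a short list of anchors, computed without reading $\psi$, accounts for all stable pairs.

**Lemma 2.** *Given $M$ and an additive cost, we can compute in polynomial time at most $2\rho+1$ anchors such that every stable pair matches one of them.*

*Proof.* For each digit $j$, let
$$\theta_j=-c_j/2^j,\qquad J_j=[\theta_j-3M2^j,\ \theta_j+3M2^j].$$
Take a stable pair $(i,\pi)$, and apply the definition to the integer $i'$ obtained by flipping digit $j$. If $b_j(i)=0$, this gives $\pi\ge\theta_j-3M2^j$. If $b_j(i)=1$, it gives $\pi\le\theta_j+3M2^j$. So $b_j(i)=1$ when $\pi$ lies to the left of $J_j$, and $b_j(i)=0$ when it lies to the right.

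Let $m$ be the least index with $\pi\in J_m$. If there is none, take $m=\rho$ and $\theta_\rho=0$. The pair matches $(m,\ i\bmod2^m,\ \theta_m)$, and this anchor is determined by whether $\pi$ is to the left of, inside, or to the right of each $J_j$. As $\pi$ increases, its position relative to each interval changes twice. Hence at most $2\rho+1$ patterns occur, and sorting the endpoints lists them. ∎

**Example 2.** Take $\rho=3$, $M=1/3$, and $c=(0,-4,-40)$. Then $J_0=[-1,1]$, $J_1=[0,4]$, and $J_2=[6,14]$. A stable pair with $\pi\in(1,4]$ has $i$ even and matches $(1,0,2)$. A stable pair with $\pi\in(4,6)$ has all of its digits forced, so $i=4$.

For the Gray code, the price of flipping a digit depends on its neighbors. We therefore replace a whole block of trailing digits at once. The proof appears in Appendix A.

**Lemma 3.** *Given $M$ and a chain cost, we can compute in polynomial time $O(\rho^5)$ anchors such that every stable pair matches one of them.*

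### 3.3. Recovering a minimizer from its anchors

Fix an anchor $(m_a,\sigma_a,\theta_a)$ on each axis. Call $i\in\langle N\rangle^n$ *anchored* if $(i_a,g_a(i))$ matches the anchor on axis $a$ for every $a$. Algorithm 1 fills in the unknown digits of the anchored points, beginning with the most significant.

> **Algorithm 1.** Locating the anchored points down to level $\ell^*$.
>
> 1. Set $S\gets\{(\sigma_1,\dots,\sigma_n)\}$.
> 2. For $\ell=\rho-1,\rho-2,\dots,\ell^*$:
>    - Replace $S$ with the set of points $s+2^\ell\epsilon$, where $s\in S$, $\epsilon\in\{0,1\}^n$, and $\epsilon_a=0$ whenever $m_a>\ell$.
>    - Set $h_a\gets2^{\max\{m_a,\ell\}}$ for each $a$.
>    - Delete every $s\in S$ with $|\tilde g_a(s)-\theta_a|>7Mh_a$ for some $a$ with $m_a<\rho$.
> 3. Return $S$.

It is familiar from global optimization that only boundedly many boxes of each size survive near a nondegenerate minimizer (Du and Kearfott 1994). Here the axes are resolved to scales $h_a$ whose ratios can be as large as $N$. The principal minors give a bound that does not depend on these ratios.

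**Lemma 4.** *Assume (3). After the iteration for level $\ell$, the following hold.*

*(a) For every anchored point $i$, there is $s\in S$ with $s_a=i_a$ for all $a$ such that $m_a\ge\ell$.*

*(b) If $G$ is $(\mu,\delta)$-expansive on every nonempty $I$, then*
$$|S|\le(1/\delta+1)^n(20M/\mu+2)^n.$$

*(c) If $m_a\le\ell$ for at least two axes, then the bound in (b) needs expansiveness only for $|I|\ge2$.*

*Proof.* For (a), define $s$ by $s_a=\sigma_a+h_a\lfloor i_a/h_a\rfloor$. This is $i_a$ with its digits in positions $m_a,\dots,\ell-1$ set to zero. So $s_a=i_a$ if $m_a\ge\ell$, and $\lVert s-i\rVert<2^\ell$. By induction, $s$ is generated from the corresponding point at level $\ell+1$. It is not deleted, because for $m_a<\rho$,
$$|\tilde g_a(s)-\theta_a|\le3M+M2^\ell+3M2^{m_a}\le7Mh_a.$$

For (b), observe that every $s\in S$ satisfies $s_a\equiv\sigma_a\pmod{h_a}$. It also satisfies $|g_a(s)-\theta_a|\le10Mh_a$ whenever $m_a<\rho$. Label $s$ with the integers
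$$\Big\lfloor\frac{s_a}{\delta N}\Big\rfloor\ \text{ for all }a,\qquad \Big\lfloor\frac{g_a(s)-\theta_a}{\mu h_a}\Big\rfloor\ \text{ for all $a$ with }m_a<\rho.$$
The number of labels is at most the stated bound, so it suffices to show that they are distinct.

Suppose that $s\ne s'$ share a label. Let $t=\lVert s-s'\rVert$, so that $t<\delta N$ and $t<N$. Take $I=\{a:h_a\le t\}$. Since $h_a$ divides $s_a-s'_a$, the vector $s-s'$ is supported on $I$. Every $a\in I$ has $h_a<N$, and hence $m_a<\rho$. The equal labels then give
$$|g_a(s)-g_a(s')|<\mu h_a\le\mu t\qquad\text{for all }a\in I.$$
This contradicts expansiveness on $I$.

For (c), note that $t\ge2^\ell$. The set $I$ therefore contains every axis with $m_a\le\ell$, and so $|I|\ge2$. ∎

**Proposition 1.** *Assume (3), and suppose that $G$ is $(\mu,\delta)$-expansive on every nonempty $I$. Given $M$, we can solve (2) with $O(\rho^{n+1})$ evaluations of $\psi$ for additive costs, and with $O(\rho^{5n+1})$ evaluations for chain costs. The running time is polynomial in $\rho$ and the bit lengths of the data. The constants depend only on $n$, $M/\mu$, and $\delta$.*

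*Proof.* Compute a list of anchors for each axis using Lemma 2 or Lemma 3. For every choice of one anchor per axis, run Algorithm 1 with $\ell^*=0$, and keep the best point found. Any minimizer is anchored for one of these choices, so it is returned by Lemma 4(a). Each run uses $O(\rho)$ evaluations by Lemma 4(b). ∎

Combining this with the reduction in Section 3.1 gives our main result.

**Theorem 1.** *Fix a nondegenerate $f\in C^2([0,1]^n)$, a constant $\eta\ge0$, and a periodic grid triangulation. For any $\eta$-sample of $f$ and any rational linear objective, we can find an exact minimizer over $Q$ in time polynomial in $\log d$, $\beta$, and the size of the objective. The algorithm reads $O(\log^{n+1}d)$ breakpoint values if $H=Z$, and $O(\log^{5n+1}d)$ if $H=K$.*

*Proof.* Lemma 1 supplies constants $\mu$ and $\delta$ that work for every $I$. Apply Proposition 1 to each of the $O(1)$ instances of (2). ∎

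The algorithm needs to know only $M$, and it is correct for every $C^2$ function. Nondegeneracy enters only through its running time.

### 3.4. Lower bounds

In this subsection we fix $\eta>0$ and consider deterministic algorithms that return the optimal value for every $\eta$-sample of $f$. First, we show that the exponent $n+1$ cannot be lowered by more than one.

**Proposition 2.** *For $f(x)=-\sum_a x_a^2$ and $H=Z$, some objective forces any such algorithm to read $(r+1)^n$ values.*

*Proof.* Take $\phi=F$ and $c_j=3\cdot4^j-2^{j+1}$. Every $i\in\langle d\rangle$ satisfies
$$i^2=\sum_jb_j(i)\,2^j\big(2^j+2(i\bmod2^j)\big)\le\sum_jc_jb_j(i),$$
with equality for $i\in\{2^k-1:0\le k\le r\}$. Minimize $z+\sum_{a,j}c_jy_{aj}$ plus a large multiple of $\sum_a(x_a-\sum_j2^jy_{aj})$. The last sum equals $\sum_ao_a$ at the points in (1). The optimal value is zero, and it is attained at no fewer than $(r+1)^n$ breakpoints. Slightly lowering $\phi$ at any one of them changes the optimal value, so all of them must be read. ∎

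Second, a single degenerate point can rule out a polylogarithmic bound. We prove the following in Appendix B.

**Theorem 2.** *Take $f\in C^3([0,1]^n)$, $\eta>0$, and $H\in\{Z,K\}$. Suppose that, at some point, a principal submatrix of $\nabla^2f$ is singular and either positive or negative semidefinite. Then some objective forces any deterministic algorithm that is correct for all $\eta$-samples to read $\Omega(d^{1/3})$ values.*

A singular symmetric matrix of order at most two is semidefinite. So if $n\le2$, or if $f$ is convex or concave, every $C^3$ function falls under exactly one of Theorems 1 and 2.

## 4. Relaxations for polynomial functions

The adversary behind Theorem 2 hides information in the sampling error. We now remove this freedom. In this section $f$ is a fixed polynomial with rational coefficients, and $\phi=F$.

### 4.1. Vanishing minors of order one

With exact values, inflection points along a coordinate line do no harm.

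**Lemma 5.** *Fix $D\ge1$. Given a chain cost $\kappa$ and a rational univariate polynomial $P$ of degree at most $D$, we can minimize $P+\kappa$ over $\langle2^\rho\rangle$ in polynomial time.*

*Proof.* If $P''\equiv0$, then $P+\kappa$ is a chain cost and dynamic programming applies. Otherwise, call a dyadic interval $s+\langle2^m\rangle$ *good* if
$$\sum_{k\ge1}\frac{|P^{(k+2)}(s)|}{k!}\,2^{mk}\le\frac12|P''(s)|.$$
Starting from $\langle2^\rho\rangle$, halve every interval that is neither good nor a single point.

Suppose that every complex root $\zeta$ of $P''$ satisfies $|s-\zeta|\ge4D2^m$. Expanding
$$P''(s+t)=P''(s)\prod_\zeta\Big(1+\frac t{s-\zeta}\Big)$$
bounds the sum above by $(e^{1/4}-1)|P''(s)|$, so the interval is good. Hence at most $D(8D+1)$ intervals of each length are halved, and we finish with $O(\rho)$ intervals.

On a good interval, $P''(s)\ne0$, and $P''/P''(s)$ lies between $1/2$ and $3/2$. The restriction of $\kappa$ to a dyadic interval is again a chain cost. On each good interval with more than one point, we apply Proposition 1 with $n=1$, $M=\frac32|P''(s)|$, $\mu=M/3$, and $\delta=1$. The single points are evaluated directly. ∎

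**Theorem 3.** *Fix a rational polynomial $f$ such that no principal minor of $\nabla^2f$ of order at least two vanishes on $[0,1]^n$. For $\phi=F$ and $H\in\{Z,K\}$, linear optimization over $Q$ takes time polynomial in $\log d$ and the size of the objective.*

*Proof.* For $n=1$, apply Lemma 5 to (2). For $n\ge2$, enumerate the choices of anchors as before. For each choice, let $a_0$ be an axis that minimizes $m_a$, and run Algorithm 1 with $\ell^*=\min_{a\ne a_0}m_a$.

By Lemmas 1 and 4(c), the set $S$ has bounded size throughout. By Lemma 4(a), every anchored point agrees with a returned point on all axes other than $a_0$. (If $\ell^*=\rho$, this already holds for the initial set.) For each returned point, fix these coordinates and optimize the remaining one using Lemma 5. ∎

### 4.2. Vanishing curvature for bivariate functions

Take $n=2$ and write $\Delta=f_{11}f_{22}-f_{12}^2$, where subscripts on $f$ denote partial derivatives. The Gaussian curvature of the graph of $f$ is a positive multiple of $\Delta$. Where $f_{22}\ne0$, let $\gamma=-f_{12}/f_{22}$. At a zero of $\Delta$, the Hessian is then the quadratic form
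$$v\mapsto f_{22}\,(v_2-\gamma v_1)^2,\tag{5}$$
and $(1,\gamma)$ is the direction in which $f$ is flat to second order.

**Definition 4.** A point of $(0,1)^2$ is a *turning point* of $f$ if, at that point, $\Delta=0$, $f_{22}\ne0$, and the gradients of $\Delta$ and $\gamma$ are linearly independent.

Near a turning point, the flat direction rotates as we move along the curve $\Delta=0$.

**Example 3.** For $f=x_1x_2$ we have $\Delta=-1$, so Theorem 3 applies. For $f=x_1^2x_2+x_2^2$ we have $\Delta=4(x_2-x_1^2)$ and $\gamma=-x_1$, so $(1/2,1/4)$ is a turning point.

By fixing leading digits, we can zoom in on a point where $\gamma$ has a long prescribed binary expansion. Minimizing (5) there amounts to multiplying by $\gamma$, and branching imposes conditions on the digits of both the factor and the product. Appendix C turns this into a reduction from Subset Sum.

**Theorem 4.** *Fix a rational bivariate polynomial $f$ with a turning point, a periodic grid triangulation, and $H\in\{Z,K\}$, and take $\phi=F$. Given $r$ in unary, binary values for some of the variables $y$, and a linear objective in $(x,z)$, it is NP-hard to compute the minimum over the resulting face of $Q$. In particular, linear optimization over $Q$ is NP-hard.*

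Theorems 3 and 4 together cover almost every bivariate polynomial.

**Corollary 1.** *For each $D\ge3$, there is an algebraic hypersurface in the space of bivariate polynomials of degree at most $D$ such that the following holds for every rational $f$ outside it. With $\phi=F$, linear optimization over $Q$ takes time polynomial in $\log d$ and the size of the objective if $\Delta$ has no zero on $[0,1]^2$, and is NP-hard otherwise.*

*Proof.* Let $\mathcal E$ be the set of real polynomials that have a zero of $\Delta$ on $[0,1]^2$ but no turning point. It is semialgebraic, so it lies in a hypersurface provided that its interior is empty.

Take $f\in\mathcal E$ with $\Delta(\bar x)=0$. A small translation of $f$ moves $\bar x$ into the open square. The Hessian at $\bar x$ has the form $\pm vv^{\mathsf T}$. A small change in the quadratic Taylor coefficients at $\bar x$ preserves this form and makes $v_2\ne0$. At $\bar x$ we then have
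$$\nabla\Delta=f_{22}\big(\nabla f_{11}+2\gamma\nabla f_{12}+\gamma^2\nabla f_{22}\big),\qquad \nabla\gamma=-\frac{\nabla f_{12}+\gamma\nabla f_{22}}{f_{22}}.$$
The determinant of these two vectors is a polynomial in the four third derivatives at $\bar x$. It equals $1$ when $f_{112}=1$ and the other three vanish, so it is not identically zero. A small change in the cubic Taylor coefficients therefore makes $\bar x$ a turning point. ∎

## 5. Combining the relaxations in larger models

We use the equivalence of optimization and separation (Grötschel et al. 1988, Theorem 6.4.9). For a rational polytope with a known bound on the encoding length of its vertices or facets, each of the two problems can be solved in polynomial time given an oracle for the other.

**Corollary 2.** *Fix $\eta$ and a finite family of functions. Consider a model with any number of piecewise linear functions from this family, each formulated by (1) and satisfying the hypotheses of Theorem 1 or Theorem 3. Suppose that they are linked by linear constraints on their variables $(x,z,y,u)$ and on additional variables. Then the LP relaxation at any branch-and-bound node can be solved in time polynomial in $\log d$, $\beta$, the number of functions, and the size of the remaining data.*

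*Proof.* Each polytope $Q$ lies in a space of dimension $O(\log d)$ and has vertices of polynomial encoding length. The optimization algorithm therefore yields a polynomial-time separation algorithm for $Q$. Together with the explicit constraints and the branching bounds, these separate over the relaxation of the model. We then apply the equivalence in the other direction. ∎

The bounds obtained are exactly those of the formulation with all $(d+1)^n$ convex multipliers present.

Finally, curvature is an obstruction only when we insist on the ideal relaxation. For any $f\in C^2$, choose a rational $\Lambda>0$ such that $f+\Lambda\sum_ax_a^2$ has a positive definite Hessian. Formulate the values $\phi(v)+\Lambda\sum_av_a^2$ and $\Lambda\sum_av_a^2$ by (1), with shared variables $(x,y,u)$, and let $z$ be the difference of the two outputs. Interpolation is linear in the breakpoint values, so this is a valid formulation for the interpolant of $\phi$. It need not be ideal, but Corollary 2 applies to it.

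## References

Anderson R, Huchette J, Ma W, Tjandraatmadja C, Vielma JP (2020) Strong mixed-integer programming formulations for trained neural networks. *Math. Programming* 183:3–39.

Beach B, Hildebrand R, Huchette J (2022) Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* 84:869–912. arXiv:2011.08823.

Coppersmith D, Günlük O, Lee J, Leung J (2003) A polytope for a product of real linear functions in 0/1 variables. Manuscript, Optimization Online.

Dobrovoczki P, Kis T (2025) Optimization techniques for modeling with piecewise-linear functions. arXiv:2503.10405.

Du K, Kearfott RB (1994) The cluster problem in multivariate global optimization. *J. Global Optim.* 5:253–265.

Ene A, Nguyen HL (2016) A reduction for optimizing lattice submodular functions with diminishing returns. arXiv:1606.08362.

Geißler B, Martin A, Morsi A, Schewe L (2012) Using piecewise linear functions for solving MINLPs. *Mixed Integer Nonlinear Programming* (Springer), 287–314.

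Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Gusfield D (1980) Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley.

He T, Tawarmalani M (2022) Extracting structure from functional expressions for continuous and discrete relaxations of MINLP. arXiv:2205.01442.

Huchette J, Vielma JP (2017) Nonconvex piecewise linear functions: Advanced formulations and simple modeling tools. arXiv:1708.00050.

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art* (Springer), 235–257.

Lyu B, Hicks IV, Huchette J (2023) Building formulations for piecewise linear relaxations of nonlinear functions. arXiv:2304.14542.

Renegar J (1992) On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* 21:1008–1025.

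Vielma JP (2018) Embedding formulations and complexity for unions of polyhedra. *Management Sci.* 64:4721–4734.

Vielma JP, Ahmed S, Nemhauser G (2010) Mixed-integer models for nonseparable piecewise-linear optimization: Unifying framework and extensions. *Oper. Res.* 58:303–315.

Vielma JP, Nemhauser G (2011) Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Programming* 128:49–72.

## Appendix A. Proof of Lemma 3

For $0\le m\le\rho$, $q\in\{0,1\}$, and $\sigma\in\langle2^m\rangle$, let $\kappa_{m,q}(\sigma)$ be the sum of the terms $c_0,\dots,c_{m-1}$, evaluated at the digits of $\sigma+q2^m$. If we change only the last $m$ digits of $i$, then $\kappa$ changes by the same amount as $\kappa_{m,b_m(i)}$.

Let $\tau_{m,q}(\pi)$ be the least minimizer of $\pi\sigma+\kappa_{m,q}(\sigma)$, and let $E_{m,q}=\{\tau_{m,q}(\pi):\pi\in\mathbb R\}$. This is the set of slopes of the concave piecewise linear function
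$$\pi\mapsto\min_\sigma\big(\pi\sigma+\kappa_{m,q}(\sigma)\big).$$

*The sets $E_{m,q}$ are small.* We use the halving argument of Gusfield (1980) for parametric shortest paths. Consider a run of $k$ consecutive terms $c_j(b_j,b_{j+1})+\pi2^jb_j$, with the digits at both ends prescribed. Minimizing their sum over the inner digits gives a concave function of $\pi$. Let $B(k)$ be the largest number of pieces for runs of length at most $k$.

Conditioning on the middle digit expresses this function as the minimum of two sums of two such functions. For concave piecewise linear functions, the number of pieces is subadditive under both sums and minima. Thus $B(1)=1$ and $B(k)\le4B(\lceil k/2\rceil)$, which gives $B(k)\le4k^2$. Allowing both values of $b_0$, we obtain $|E_{m,q}|\le8\rho^2$. The same recursion computes these sets in polynomial time.

*The anchors.* Take a stable pair $(i,\pi)$. If $i=\tau_{\rho,0}(\pi)$, then it matches $(\rho,i,0)$, where $i\in E_{\rho,0}$. Otherwise, let $m\ge1$ be the least index for which $\sigma=i\bmod2^m$ differs from $\tau=\tau_{m,q}(\pi)$, where $q=b_m(i)$. By the minimality of $m$,
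$$\sigma\in b\,2^{m-1}+E_{m-1,b}\qquad\text{for }b=b_{m-1}(i).$$
Optimality of $\tau$, together with stability applied to $i'=i-\sigma+\tau$, gives
$$0\le\pi(\sigma-\tau)+\kappa_{m,q}(\sigma)-\kappa_{m,q}(\tau)\le3M(\sigma-\tau)^2.$$
Set $\theta=-\big(\kappa_{m,q}(\sigma)-\kappa_{m,q}(\tau)\big)/(\sigma-\tau)$. Then
$$|\pi-\theta|\le3M|\sigma-\tau|\le3M2^m,$$
so the pair matches $(m,\sigma,\theta)$. There are $O(\rho^5)$ choices of $(m,q,\sigma,\tau)$, and we list them all. ∎

## Appendix B. Proof of Theorem 2

Let the singular submatrix be indexed by $I$ and occur at $\bar x$, and let $q$ be its quadratic form. We may assume that $q\ge0$, by changing the sign of $z$, and that $\eta$ is rational. Take a kernel vector $v$, supported on $I$, with $\lVert v\rVert=1$. Let $L$ be the largest power of two not exceeding $c\,d^{1/3}$, where $c>0$ is a small constant and $d$ is large.

For $a\in I$, fix the leading components of the code so that $x_a$ ranges over a dyadic interval of length $L$ containing $d\bar x_a$. For $a\notin I$, fix the whole code of a segment containing $d\bar x_a$, and then fix $x_a$ at the left end of that segment. This selects a face of $Q$. It can be enforced by large objective coefficients that are the same for all $\eta$-samples. The breakpoints on this face are the grid points of a box $X$, whose center we denote by $x^0$.

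On $X$, the difference between $F$ and its tangent plane at $x^0$ is $\frac12q(x-x^0)+O(L^3/d)$. Taking $c$ small and rounding finely, we obtain rational values $\phi$ and a rational affine function $A$ such that $|\phi-F|\le\eta/4$ on $V$, and
$$\big|\phi(x)-A(x)-\tfrac12q(x-x^0)\big|\le\eta/8\qquad\text{for all }x\in X\cap V.$$
In particular, the minimum of $z-A(x)$ over the face is at least $-\eta/8$.

Choose $\varepsilon\in(0,1)$ such that $q(w)\le\eta/4$ whenever $\lVert w\rVert\le\varepsilon$. Among the vectors $tv$ with $t\in\{0,\dots,L/4\}$, there are $\Omega(L)$ whose fractional parts lie in a common cube of side $\varepsilon$. Subtract the integer part of one of them from the integer parts of the others. This gives $\Omega(L)$ integer vectors $w$, supported on $I$, with $\lVert w\rVert\le L/2$, each within distance $\varepsilon$ of the line $\mathbb Rv$. They are distinct because some component of $v$ is $\pm1$.

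At each breakpoint $x^0+w$ we have $\phi-A\le\eta/4$. Lowering $\phi$ by $\eta/2$ at any one of them produces another $\eta$-sample, for which the minimum is at most $-\eta/4$. A correct algorithm must therefore read all of them. ∎

## Appendix C. Proof of Theorem 4

*Constants.* Changing the sign of $z$ if necessary, choose a closed rational box $X\subset(0,1)^2$ around the turning point, and a rational $\alpha>0$, such that $f_{22}\ge\alpha$ on $X$. By the inverse function theorem, there is an interval $J=[\gamma_0,\gamma_0+2^{-\nu}]$, with $\nu$ a positive integer and $2^\nu\gamma_0\in\mathbb Z$, such that every value in $J$ is taken by $\gamma$ at some zero of $\Delta$ in $X$. Let $\Gamma\ge1$ be an integer with $J\subseteq[-\Gamma,\Gamma]$. These choices depend only on $f$.

*The multiplier.* Take a Subset Sum instance with positive weights $w_1,\dots,w_k$ and a positive target $w_0\le\sum_{l=1}^kw_l$. By doubling, we may assume that all of these numbers are even. Choose $T=2^t$ to be at least $4\sum_{l=1}^kw_l$, at least $2\Gamma+2$, and at least a sufficiently large constant depending on $f$. For $\xi\in\{0,1\}^k$, let
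$$A=\sum_{l=1}^kw_lT^{k-l},\qquad Y(\xi)=\sum_{l=1}^k\xi_lT^l.$$
This is the usual Kronecker substitution. The product $AY(\xi)$ has no carries in base $T$, and its digit of weight $T^k$ is $w\cdot\xi=\sum_{l=1}^kw_l\xi_l$.

Put $s=\nu+(k+1)t$ and $\bar\gamma=\gamma_0+2^{-s}A$. Since $A<T^k$, we have $\bar\gamma\in J$. Moreover, $\bar\gamma\,2^sY(\xi)$ is an integer, and
$$\bar\gamma\,2^sY(\xi)\equiv AY(\xi)\pmod{T^{k+1}}.\tag{6}$$

*The window.* Let $R$ be the least integer with $2^{R-1}>\Gamma2^sT^{k+1}$, and take $r=4R$. Both are polynomial in the size of the instance. There is $\bar x\in X$ with $\Delta(\bar x)=0$ and $f_{12}(\bar x)+\bar\gamma f_{22}(\bar x)=0$. This system has two unknowns and fixed degree, so we can compute a rational point $\tilde x\in X$ within $2^{-r}$ of a solution $\bar x$ in polynomial time (Renegar 1992). Choose a square $v+[0,2^R]^2\subseteq[0,d]^2$ that contains $d\tilde x$ and has $v\in2^R\mathbb Z^2$.

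*The node.* Consider a block of consecutive binary digits of a cell index. With $H=Z$, we can prescribe any of its digits. With $H=K$, fixing the code components that compare adjacent digits inside the block restricts it to a chosen pattern and its complement. Neither operation constrains the other digits.

In both cases we can therefore restrict a block to exactly two consecutive values. For $Z$ these are $0$ and $1$, and for $K$ they are $01\cdots1$ and $10\cdots0$. We fix variables $y$ as follows.

- The digits of $i_1$ and $i_2$ in positions $R$ and above equal those of $v_1$ and $v_2$.
- The remaining digits of $i_1$ are split into blocks whose lowest positions are $0,\,s+t,\,\dots,\,s+kt$. Each block is restricted to two consecutive values.
- The base-$T$ digit of $i_2$ with weight $T^k$ is restricted to $w_0$ if $H=Z$, and to $\{w_0,\,T-1-w_0\}$ if $H=K$.

For a known integer $x_1^0$, the permitted values of $i_1$ are then exactly
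$$i_1=x_1^0+2^sY(\xi)+\xi_0,\qquad \xi\in\{0,1\}^k,\quad \xi_0\in\{0,1\}.$$
Let $x_2^0=v_2+2^{R-1}$, which is a multiple of $T^{k+1}$, and define
$$\lambda(x)=x_2-x_2^0-\bar\gamma(x_1-x_1^0),\qquad j(\xi)=x_2^0+\bar\gamma\,2^sY(\xi).$$
By the choice of $R$, we have $j(\xi)\in v_2+\langle2^R\rangle$. By (6), its base-$T$ digit of weight $T^k$ is $w\cdot\xi$.

If $w\cdot\xi=w_0$ for some $\xi$, then the cell $i=\big(x_1^0+2^sY(\xi),\,j(\xi)\big)$ is permitted, and its corner $x=i$ has $\lambda(x)=0$.

Now suppose that the instance has no solution. For every $\xi$, the numbers $w\cdot\xi$ and $w_0$ are distinct, even, and at most $T/4$. Hence $w\cdot\xi$ has cyclic distance at least two, modulo $T$, from both $w_0$ and $T-1-w_0$. Every permitted $i_2$ thus satisfies $|i_2-j(\xi)|>T^k$. It follows that every corner $x$ of a permitted cell has
$$|\lambda(x)|\ge T^k-1-2\Gamma\ge1.$$

*The objective.* On the square, $\nabla^2F$ differs from $\nabla^2f(\bar x)$ by $O(2^R/d)$. By (5) and Taylor's theorem,
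$$F(x)-F(x^0)-\nabla F(x^0)\cdot(x-x^0)=\tfrac12f_{22}(\bar x)\,\lambda(x)^2+O(2^{3R}/d).$$
The error is $O(2^{-R})$, which is at most $\alpha/8$ by our choice of $T$. Consider the minimum of
$$z-F(x^0)-\nabla F(x^0)\cdot(x-x^0)$$
over the face of $Q$ defined by the node. It is attained at a corner of a permitted cell. It is therefore at most $\alpha/8$ if the Subset Sum instance has a solution, and at least $3\alpha/8$ if it does not. The objective is rational and can be computed in polynomial time, which proves the first claim.

For the second claim, enforce the fixed components of $y$ by linear penalties that exceed the range of this objective on $Q$. Such penalties have polynomial bit length. ∎
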